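# Min-Sum k-Clustering with Error Bounded by Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

In metric Min-Sum $k$-Clustering, $n$ clients are partitioned into $k$ clusters so as to minimize the total distance between clients that share a cluster. Anand et al. recently gave the first constant approximation. Such a guarantee allows an error proportional to the whole optimum, even when almost all of the optimal clustering is unambiguous.

We show that the error can be charged to the ambiguous part alone. The *regret* of a clustering is the largest amount by which it exceeds the optimum when each distance is multiplied by its own factor in $[1,\gamma]$. For a large absolute constant $\gamma$, we give a deterministic polynomial-time algorithm with the following guarantee on every metric instance. For every $k$-clustering $\mathcal P$, the pairs on which the output disagrees with $\mathcal P$ have total length at most the regret of $\mathcal P$.

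The output is therefore always a constant approximation. It is a $(1+O(\varepsilon))$-approximation whenever some clustering stays $(1+\varepsilon)$-optimal under all these perturbations. It also approximates the minimum regret within a constant, for every perturbation factor at least $\gamma$.

The proof has two ingredients: (1) an algorithm that solves the Lagrangian relaxation *exactly* after a constant-factor perturbation of its own choice, and (2) a bipoint rounding that also preserves the probability of separating each pair, up to a constant.

## 1 Introduction

An instance of *min-sum $k$-clustering* consists of a set $D$ of $n$ clients, a rational metric $d$ on $D$, and a positive integer $k\le n$. A *clustering* is a partition of $D$, and a *$k$-clustering* has $k$ parts. The cost of a set $S$ is $\mathsf{cost}(S)=\sum_{i,j\in S}d(i,j)$. The cost of a clustering is the sum over its parts, and $\mathsf{opt}$ is the least cost of a $k$-clustering.

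The problem goes back to Sahni and Gonzalez [SG76] and is APX-hard [GI03]. Tree embeddings gave polylogarithmic and then logarithmic approximations [BCR01; BFSS19]. Anand, Charikar, Gao, Grandoni, Lee, Sharma and van Wijland [ACG+26] then obtained a randomized constant approximation.

A second line of work, started by Bilu and Linial [BL12], asks for the right clustering on instances that have a clear one. A *$\gamma$-perturbation* of $d$ is a symmetric function $d'$ with $d\le d'\le\gamma d$. It need not be a metric. An instance is *$\gamma$-resilient* if all $\gamma$-perturbations have the same unique optimum. For the min-sum objective, Balcan and Liang [BaL16] handle resilient and approximately resilient instances when $\gamma$ is proportional to the ratio between the largest and smallest cluster sizes.

The first kind of guarantee ignores any structure in the instance, and the second needs a promise about it. This suggests a question that contains both.

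*Can min-sum $k$-clustering be solved on every instance with an error that depends only on how unstable the instance is?*

To make this precise, let $w(\mathcal P\setminus\mathcal Q)$ be the sum of $d(i,j)$ over the ordered pairs that are together in $\mathcal P$ and separated in $\mathcal Q$. Define

$$\mathsf{dist}(\mathcal P,\mathcal Q)=w(\mathcal P\setminus\mathcal Q)+w(\mathcal Q\setminus\mathcal P).$$

This is a metric on clusterings, and it is at least $|\mathsf{cost}(\mathcal P)-\mathsf{cost}(\mathcal Q)|$. The *regret* of a $k$-clustering $\mathcal P$ is

$$\mathsf{reg}_\gamma(\mathcal P)=\max_{d\le d'\le\gamma d}\big(\mathsf{cost}_{d'}(\mathcal P)-\mathsf{opt}_{d'}\big)=\max_{|\mathcal Q|\le k}\big(\gamma\, w(\mathcal P\setminus\mathcal Q)-w(\mathcal Q\setminus\mathcal P)\big).\tag{1}$$

The second form follows by fixing the competitor $\mathcal Q$ first. Allowing fewer than $k$ parts changes nothing, because refining $\mathcal Q$ cannot decrease the expression.

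**Theorem 1.** *There are an absolute constant $\gamma$ and a deterministic polynomial-time algorithm that, given any metric instance, outputs a $k$-clustering $\mathcal R$ such that*

$$\mathsf{dist}(\mathcal R,\mathcal P)\le\mathsf{reg}_\gamma(\mathcal P)\qquad\text{for every $k$-clustering }\mathcal P.$$

There is no assumption on $k$ or on the cluster sizes.

**Corollary 2.** *With $\gamma$ as in Theorem 1, the same output $\mathcal R$ has all of the following properties.*

1. *For every optimal clustering $\mathsf{OPT}$, $\ \mathsf{cost}(\mathcal R)\le\mathsf{opt}+\mathsf{reg}_\gamma(\mathsf{OPT})\le\gamma\cdot\mathsf{opt}$.*
2. *If some $k$-clustering is a $(1+\varepsilon)$-approximation under every $\gamma$-perturbation, then $\mathcal R$ is a $(1+(\gamma+1)\varepsilon)$-approximation.*
3. *If every $\gamma$-perturbation has an optimum within distance $\varepsilon$ of a $k$-clustering $\mathcal P$, then $\mathsf{dist}(\mathcal R,\mathcal P)\le\gamma\varepsilon$. The case $\varepsilon=0$ is exact recovery.*
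4. *For every $\gamma'\ge\gamma$, $\ \mathsf{reg}_{\gamma'}(\mathcal R)\le(\gamma+1)\min_{\mathcal P}\mathsf{reg}_{\gamma'}(\mathcal P)$.*

Item 4 needs some lower bound on $\gamma'$, since for $\gamma'=1$ any finite factor would solve an NP-hard problem exactly. Our constants are very large, and we have not optimized them. We measure closeness by weighted pairs, whereas [BaL16] counts misclassified clients.

### 1.1 Further Related Work

For center-based objectives, constant resilience suffices for exact recovery [ABS12; BaL16; AMM17]. Min-sum $k$-clustering has the same optimal solutions as metric Max-$k$-Cut. For $k=2$, resilience $1+\varepsilon$ suffices [BDLS13]. Without the triangle inequality, no amount of resilience suffices for $k\ge3$ unless NP = RP [MMV14]. Ben-David and Reyzin [BR14] prove hardness under a weaker, pointwise notion of min-sum stability.

Makarychev and Makarychev [MM20] call an algorithm *certified* if it outputs a perturbation together with an exact optimum for it. Theorem 3 below is such an algorithm for the Lagrangian relaxation. We do not claim that the output of Theorem 1 is certified, and we leave open whether this can be achieved for a prescribed $k$.

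Regret under interval uncertainty is a standard objective in robust optimization [KY97]. For TSP and Steiner tree with arbitrary intervals, Ganesh, Maggs and Panigrahi [GMP20] bound the cost by a constant times the optimum plus a constant times the minimum regret. Item 4 of Corollary 2 loses no factor on the optimum, but it needs wide intervals.

### 1.2 Challenges in charging only the unstable part

Like [ACG+26], we use the framework of Jain and Vazirani [JV01]. One first puts a price $f$ on each cluster in place of the bound $k$. One then combines two solutions whose sizes straddle $k$. Each step needs a stronger guarantee here.

**Obstacle 1: correct clusters must be free.** A Lagrangian multiplier preserving (LMP) approximation loses a constant factor on every optimal cluster, including the ones that it finds almost exactly. The loss on one such cluster can hide all the mistakes made elsewhere. We need an inequality that mentions only the pairs on which two clusterings disagree.

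**Obstacle 2: the rounding must also give a lower bound.** Suppose the two Lagrangian solutions are far from $\mathcal P$. To conclude that $\mathcal P$ has large regret, we need a competitor with at most $k$ clusters that separates many pairs of $\mathcal P$. An upper bound on the cost of the rounding does not provide one, since the rounding could return $\mathcal P$ itself.

## 2 Overview of Our Approach

Write $d(j,S)=\sum_{i\in S}d(j,i)$ and $d(X,S)=\sum_{j\in X}d(j,S)$. For a vector $\alpha$, write $\alpha(S)=\sum_{j\in S}\alpha_j$. We use the following facts for all clients $i,j$ and nonempty sets $S$:

$$|S|\,d(i,j)\le d(i,S)+d(j,S),\qquad |S|\min_{c\in S}d(c,S)\le\mathsf{cost}(S)\le2|S|\,d(j,S).\tag{2}$$

### 2.1 Overview of the algorithm

**Theorem 3.** *There are an absolute constant $\gamma_0$ and a deterministic polynomial-time algorithm that, given $(D,d)$ and a rational $f>0$, outputs a clustering $\mathcal R$ such that every clustering $\mathcal Q$ satisfies*

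$$f|\mathcal R|+w(\mathcal R\setminus\mathcal Q)\le f|\mathcal Q|+\gamma_0\,w(\mathcal Q\setminus\mathcal R).\tag{3}$$

Equivalently, $\mathcal R$ exactly minimizes $f|\mathcal Q|+\mathsf{cost}_{d'}(\mathcal Q)$, where $d'$ multiplies the distances between different clusters of $\mathcal R$ by $\gamma_0$. In particular, $\mathcal R$ is an LMP $\gamma_0$-approximation.

**Theorem 4.** *Let $\mathcal R_1,\mathcal R_2$ be clusterings with $k_1\le k<k_2$ parts. Put $a=\frac{k_2-k}{k_2-k_1}$, $\ b=1-a$, and*

$$\Delta(\mathcal P)=a\,\mathsf{dist}(\mathcal R_1,\mathcal P)+b\,\mathsf{dist}(\mathcal R_2,\mathcal P).$$

1. *A deterministic polynomial-time algorithm finds a $k$-clustering $\mathcal R$ with $\mathsf{dist}(\mathcal R,\mathcal P)\le260\,\Delta(\mathcal P)$ for every $\mathcal P$.*
2. *There is a random clustering $\mathcal Q$ with at most $k$ parts such that, for every $\mathcal P$,*

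$$\mathbb E\,\mathsf{dist}(\mathcal Q,\mathcal P)\le261\,\Delta(\mathcal P),\qquad \mathbb E\,w(\mathcal P\setminus\mathcal Q)\ge\frac{a\,w(\mathcal P\setminus\mathcal R_1)+b\,w(\mathcal P\setminus\mathcal R_2)}{32}.$$

Theorem 1 follows from these two theorems and a binary search on $f$ (Appendix A).

### 2.2 The certified Lagrangian algorithm

An LMP analysis needs client prices that are approximately dual feasible and that pay for every cluster. We show that two further conditions imply (3). Up to constants, the price of a client must be at least its distance to its own cluster, and at most its distance to every other cluster.

Several ideas in our algorithm come from [ACG+26]. These are the dependency forest, the restriction to sets closed in that forest, the backward pass, and the splitting of late arrivals into new clusters. Our feasibility proof also follows their idea of exchanging clients for more numerous later ones.

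We add three steps.

- **Waiting.** A client that reaches an existing cluster stops paying, but joins the forest only after the time has doubled. This lets all clients enter the forest while each tree keeps a small radius.
- **Extension.** A new cluster absorbs every client whose price is much larger than its distance to the cluster.
- **Trimming.** A final cluster drops the members whose prices have become too small for it.

### 2.3 Bipoint rounding

We contract each intersection of a cluster of $\mathcal R_1$ with a cluster of $\mathcal R_2$, using average distances. The triangle inequality survives, and only pairs on which the two clusterings disagree contribute to their costs.

We then use the random labels of [ACG+26]. They form a forest, and every vertex cover of this forest defines a clustering. Two counting arguments give random vertex covers of size at most $k$, one close to $\mathcal R_1$ and one close to $\mathcal R_2$.

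### 2.4 Organization of the paper

Section 3 derives (3) from the conditions on prices. Section 4 constructs the prices and proves Theorem 3. Section 5 proves Theorem 4. Appendix A proves Theorem 1 and Corollary 2.

## 3 From Prices to Certificates

**Definition 5.** *Let $K\ge1$. A clustering $\mathcal R$ is $K$-priced at $f$ if there is $\alpha\in\mathbb R_{\ge0}^D$ such that*

- (P1) $\alpha(X)\le f+K\,\mathsf{cost}(X)$ *for all $X\subseteq D$;*
- (P2) $\alpha(A)\ge f+\mathsf{cost}(A)/K$ *for all $A\in\mathcal R$;*
- (P3) $\alpha_j\ge d(j,A)/K$ *for all $A\in\mathcal R$ and $j\in A$;*
- (P4) $\alpha_j\le K\,d(j,A)$ *for all $A\in\mathcal R$ and $j\notin A$.*

**Lemma 6.** *Put $\epsilon=1/(8K^3)$, $\ h=2K/\epsilon$ and $K'=K(2h+3)$. If $\mathcal R$ is $K$-priced at $f$, then every clustering $\mathcal Q$ satisfies*

$$f|\mathcal R|+\epsilon\,w(\mathcal R\setminus\mathcal Q)\le f|\mathcal Q|+K'\,w(\mathcal Q\setminus\mathcal R).$$

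*Proof.* For $j\in A\in\mathcal R$ let $r_j=d(j,A)$, so that $r(A)=\mathsf{cost}(A)$. Keep each client of $A$ independently with probability $p=1/(2K^2)$, and apply (P1) to the resulting set. With (P3), this gives $p\,r(A)/K\le f+Kp^2r(A)$, that is, $2\epsilon\, r(A)\le f$.

Also $\alpha(A)-2\epsilon\, r(A)\ge f$ by (P2), and $\alpha_j\ge4\epsilon r_j$ by (P3). Hence there is a vector $\beta$ with

$$2\epsilon r_j\le\beta_j\le\alpha_j-2\epsilon r_j\quad(j\in D),\qquad\beta(A)=f\quad(A\in\mathcal R).$$

For nonempty $O\subseteq D$ put

$$g(O)=\sum_{A\in\mathcal R}d(O\cap A,A\setminus O),\qquad x(O)=\sum_{A\in\mathcal R}d(O\cap A,O\setminus A).$$

Summed over $O\in\mathcal Q$, these give $w(\mathcal R\setminus\mathcal Q)$ and $w(\mathcal Q\setminus\mathcal R)$. So it suffices to prove

$$\beta(O)+\epsilon g(O)\le f+K'x(O).\tag{4}$$

Let $X=O\cap A$ be a largest intersection of $O$ with a cluster, and let $Y=O\setminus X$. Every other intersection $Z$ has $|Z|\le|O\setminus Z|$. Averaging (2) over $j\in O\setminus Z$ gives $\mathsf{cost}(Z)\le2d(Z,O\setminus Z)$. Thus $\mathsf{cost}(O)\le\mathsf{cost}(X)+3x(O)$.

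**Case 1: $|X|\le h|Y|$ or $|X|\le|A|/h$.** By (2), the first alternative gives $\mathsf{cost}(X)\le2h\,x(O)$. The second gives $\mathsf{cost}(X)\le2r(X)/h=\epsilon\, r(X)/K$. Since $g(O)\le r(O)$, in both cases (P1) yields

$$\beta(O)+\epsilon g(O)\le\alpha(O)-\epsilon\, r(O)\le f+K'x(O).$$

**Case 2: $|X|>h|Y|$ and $|X|>|A|/h$.** For $j\in Y$, routing through a uniform client of $X$ gives

$$d(j,A)\le\frac{|A|}{|X|}\,d(j,X)+\frac{d(X,A\setminus X)}{|X|}.$$

We have $d(X,A\setminus X)\le r(A\setminus X)$. So (P4) implies $\alpha(Y)\le Kh\,x(O)+\epsilon\, r(A\setminus X)$. Therefore

$$\beta(O)+\epsilon g(O)\le\beta(X)+\epsilon\, r(A\setminus X)+\alpha(Y)\le\beta(A)+Kh\,x(O),$$

which proves (4). ∎

## 4 The Certified Lagrangian Algorithm

### 4.1 The dual-fitting algorithm

Time $\theta$ starts at $0$. Each client is *growing*, *waiting* or *placed*, and initially all are growing. A growing client has price $\alpha_j=\theta$. Once a client stops growing, its price never changes.

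The placed clients are partitioned into *groups* $T_v$, indexed by the nodes of a rooted forest. Each node $v$ has a creation time $t_v$, a *level* $m_v$ and a *center* $c_v$. Let $B_v$ be the union of the groups in the subtree of $v$. Every new node is created as a root, so $B_v$ never changes.

A set $S$ is *closed* if, for every node $v$, $\ S\cap B_v\ne\emptyset$ implies $T_v\subseteq S$. Put $\Gamma=300$. The algorithm maintains

$$\alpha(S)\le f+\Gamma|S|\,d(c,S)\qquad\text{for every closed $S$ and every }c\in D.\tag{5}$$

> **Algorithm 1 (the forward stage).** While some client is unplaced, apply the first applicable rule. If none applies, increase $\theta$.
>
> 1. **Stop.** Suppose a growing client $j$ has $m_v\,d(j,i)\le\theta$ for some node $v$ and some $i\in B_v$. Make $j$ waiting, with *witness* $v$.
> 2. **Attach.** Suppose a waiting client $j$ has $\theta=2\alpha_j$. Let $u$ be the root of the tree containing its witness. Create a parent of $u$ with group $\{j\}$, level $m_u$ and center $c_u$.
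> 3. **Open.** Suppose (5) is tight for a center $c$ and a closed set $S$ that contains a growing client. Start with $S^+=S$, and call $j\notin S^+$ a *violator* if $\alpha_j>60\Gamma\,d(j,S^+)$.
>    - While there is a violator, choose one of largest price, say $j$. Add $T_u$ to $S^+$, where $u$ is the highest node with $j\in B_u$ and $T_u\not\subseteq S^+$.
>    - Create an *opening node* $v$ with level $|S^+|$ and center $c$. Its group consists of the unplaced clients of $S^+$. Its children are the roots of the trees that meet $S^+$. Record $S_v=S^+$.

Lemma 9 shows that every violator is placed, so Rule 3 is well defined. The set $S^+$ stays closed throughout. A node created by Rule 2 has one child, and its *base* is the first opening node below it.

Creating nodes only shrinks the family of closed sets. A constraint that is about to fail triggers Rule 3. So (5) always holds, and by (2) every closed $S$ has $\alpha(S)\le f+\Gamma\,\mathsf{cost}(S)$. The next facts follow directly from the rules.

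**Observation 7.**

- (a) *Every price is at most $f$.*
- (b) *If $i\in T_v$, then $t_v/2\le\alpha_i\le t_v$. If $j\in B_v$, then $\alpha_j\le t_v$.*
- (c) *For every client $j$, node $v$ and $i\in B_v$, we have $\alpha_j\le\max\{t_v,\ m_v\,d(j,i)\}$.*

**Running time.** Every rule stops or places a client, so there are at most $2n$ events. To find the next use of Rule 3, enumerate $c$, the size $s=|S|$, and the number $g\ge1$ of growing clients in $S$. A knapsack dynamic program on the forest maximizes, over such closed sets, the total price of the non-growing members minus $\Gamma s\,d(c,S)$. The event time then solves a linear equation with coefficient $g\le n$. Each event therefore multiplies the common denominator by at most $n$, and all numbers have polynomial length.

### 4.2 Basic properties of the forest

The first lemma says that a large group looks like a single point from any small set that can pay $f$.

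**Lemma 8.** *Let $u$ be a node with $\alpha(T_u)\le3f$ and $\operatorname{diam}(B_u)\le2t_u/m_u$. Let $X$ satisfy $\alpha(X)\ge f$ and $|T_u|\ge12|X|$. Then $|T_u|\operatorname{diam}(B_u)\le24\,d(j,X)$ for every $j\in B_u$.*

*Proof.* Observation 7(b) gives $|T_u|t_u\le6f$, so $|X|t_u\le f/2$. Observation 7(c) gives $f\le\alpha(X)\le|X|t_u+m_u\,d(j,X)$. Hence $m_u\,d(j,X)\ge f/2\ge|T_u|t_u/12$. ∎

**Lemma 9.** *Every violator is placed, and every node $v$ satisfies:*

1. *$\alpha(T_v)\le3f$, and $m_v$ is at most the level of each child of $v$.*
2. *$m_v\,d(i,c_v)\le t_v$ for all $i\in B_v$. For an opening node the bound is $t_v/2$.*

*Every opening node $v$ also satisfies:*

3. *$m_v\,d(i,c_v)\le\alpha_i$ for all $i\in S_v$, and $\alpha(S_v)\ge f+m_v\,d(c_v,S_v)$.*
4. *Every $j\notin S_v$ has final price $\alpha_j\le60\Gamma\,d(j,S_v)$.*

*Proof.* We use induction on the order of creation. Item 2 gives $\operatorname{diam}(B_u)\le2t_u/m_u$, so Lemma 8 applies to all older nodes.

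**Attached nodes.** Let $v$ have group $\{j\}$ and base $z$, and let $u$ be the witness of $j$. Item 1 is clear. Some $i\in B_u$ has $m_v\,d(j,i)\le m_u\,d(j,i)\le\alpha_j=t_v/2$.

If $u$ is in the subtree of $z$, then $m_v\,d(i,c_v)\le t_z/2\le t_v/2$. Otherwise $u$ is an attached node with base $z$, and $m_v\,d(i,c_v)\le t_u\le\alpha_j=t_v/2$. This proves item 2 for $j$. For the other clients it is inherited from the child of $v$.

**Opening nodes.** Let $S,c,\theta$ be as in Rule 3, and put $s=|S|$. Call a client $j$ *near* if $\Gamma s\,d(j,c)\le\alpha_j$.

*The tight set.* Suppose $X\subseteq S$ and $S\setminus X$ is closed. Subtracting (5) for $S\setminus X$ from the equality for $S$ gives

$$\alpha(X)\ge\Gamma\big(s\,d(c,X)+|X|\,d(c,S\setminus X)\big).\tag{6}$$

Let $T$ be the set of unplaced clients of $S$. Taking $X=\{i\}$ shows that every $i\in T$ is near. Taking $X=S\cap B_u$ shows that $B_u$ contains a near client whenever $T_u\subseteq S$.

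Summing (6) over the singletons of $T$ gives $\alpha(T)\ge\Gamma(2|T|-1)\,d(c,T)$. The set $T$ is closed. If $|T|\ge2$, then (5) gives $\alpha(T)\le f+\frac23\alpha(T)$. So $\alpha(T)\le3f$, which also holds when $|T|=1$.

*Violators.* By (5) and tightness, $c$ minimizes $d(\cdot,S)$. Hence $s\,d(j,c)\le2d(j,S)$ for all $j$, and every violator is near. If $j\notin S$ is unplaced, then $S\cup\{j\}$ is closed, so

$$\alpha_j\le\Gamma\big(d(c,S)+(s+1)\,d(j,c)\big)\le5\Gamma\,d(j,S).$$

Thus every violator is placed, and $T_v=T$.

*The size of $S^+$.* Consider an extension step with violator $j$ and node $u$. The set of violators only shrinks, so the chosen prices are nonincreasing. Hence every client added so far, and every client of $T_u$, has price at least $\alpha_j/2$. Since $S^+$ is closed, it is disjoint from $T_u$.

If $|S^+|\ge2s$, then $\alpha(S^+)\ge f+|S^+|\alpha_j/4$. Applying (5) with center $j$ gives $\alpha_j\le4\Gamma\,d(j,S^+)$, a contradiction.

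If $|T_u|\ge12|S^+|$, then Lemma 8 gives $d(j,S^+\cup T_u)\le25\,d(j,S^+)$. Applying (5) to $S^+\cup T_u$ with center $j$ gives

$$|T_u|\,\alpha_j/2\le\Gamma\cdot\tfrac{13}{12}|T_u|\cdot25\,d(j,S^+),$$

again a contradiction. So every step starts with $|S^+|<2s$ and adds fewer than $12|S^+|$ clients. It follows that $m_v\le26s$.

*The radius.* Let $u$ be an older node with $T_u\subseteq S_v$. Then $B_u$ contains a near client $j$. The set $S$ contains a growing client $i^*$, which is also near, so $d(i^*,j)\le2\theta/(\Gamma s)$. Rule 1 did not apply to $i^*$, so $m_u>\Gamma s/2>m_v$. This completes item 1.

For every $i\in B_u$ we now have

$$m_v\,d(i,c)\le26s\Big(\frac{2t_u}{m_u}+\frac{t_u}{\Gamma s}\Big)\le\frac{130\,t_u}{\Gamma}\le\frac{t_u}2.$$

For $i\in T_v$, nearness gives $m_v\,d(i,c)\le\alpha_i/2$. These two bounds prove item 2 and the first part of item 3. The second part follows from $\alpha(S_v)=f+\Gamma s\,d(c,S)+\alpha(S_v\setminus S)$.

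*Item 4* holds when $v$ is created, because no violator remains. If $j$ is still growing at that moment, then $t_v\le60\Gamma\,d(j,S_v)$. By Observation 7(c), its final price is at most $\max\{t_v,d(j,S_v)\}$. ∎

### 4.3 Dual feasibility

**Lemma 10.** *Let $\Gamma_1=400\Gamma$. The final prices satisfy $\alpha(X)\le f+\Gamma_1\mathsf{cost}(X)$ for all $X\subseteq D$.*

*Proof.* Let $X$ be an inclusion-minimal counterexample, and put $m=|X|$. Minimality gives $\alpha_j>2\Gamma_1d(j,X)$ for all $j\in X$.

Choose a time $\theta$ slightly below the largest final price in $X$, such that no event occurs at $\theta$ and all these strict inequalities already hold. We work with the prices and the forest at time $\theta$. Some $i^*\in X$ is growing. Let $z\in X$ minimize $d(z,X)$.

Call a node $u$ *relevant* if $B_u$ contains some $j\in X$. By (2), $m\,d(i^*,j)<\theta/\Gamma_1$. Since Rule 1 does not apply to $i^*$, we get $m_u>\Gamma_1m$. Also $m\,d(j,z)\le2d(j,X)<t_u/\Gamma_1$. With Lemma 9(2), this gives

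$$m\,d(i,z)\le3t_u/\Gamma_1\le6\alpha_i/\Gamma_1\qquad\text{for all relevant $u$ and }i\in T_u.\tag{7}$$

**Constructing a closed set.** Start with the unplaced clients of $X$. Add the relevant groups from newest to oldest, and stop before the size would exceed $12m$. Call the result $W$.

If all relevant groups were added, let $Y=W$. Otherwise let $T_u$ be the next group, and put $p=\min\{1,12m/|T_u|\}$. Let $Y=W\cup T_u$ with probability $p$, and $Y=W$ otherwise. Parents are newer than their children, so $Y$ is always closed.

Let $y_i=\Pr[i\in Y]$ and $\sigma=\sum_{i\notin X}y_i\alpha_i$. Note that $\sum_iy_i\le24m$.

**Its price.** If all groups were added, then $\alpha(Y)=\alpha(X)+\sigma$. Otherwise $\sum_{i\notin X}y_i\ge11m$, and every client that contributes to this sum has price at least $t_u/2$. So $mt_u\le\frac2{11}\sigma$. Clients of $X\setminus W$ have price at most $t_u$. In both cases,

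$$\mathbb E\,\alpha(Y)\ge\alpha(X)+\tfrac9{11}\sigma.\tag{8}$$

**Its cost.** A pair $i,j$ lies in $Y$ with probability $y_iy_j$, except when $p<1$ and both clients are in $T_u$. By (2) and (7),

$$\sum_{i,j}y_iy_j\,d(i,j)\le48m\sum_iy_i\,d(i,z)\le48\,\mathsf{cost}(X)+288\,\sigma/\Gamma_1.$$

If $p<1$, take $j\in X\cap B_u$. Lemma 8 bounds the remaining pairs by

$$p\,\mathsf{cost}(T_u)\le12m\cdot24\,d(j,X)\le144\,mt_u/\Gamma_1\le27\sigma/\Gamma_1.$$

Since $Y$ is closed, we obtain $\mathbb E\,\alpha(Y)\le f+48\Gamma\,\mathsf{cost}(X)+\frac{315}{400}\sigma$. With (8), this gives $\alpha(X)\le f+48\Gamma\,\mathsf{cost}(X)$, a contradiction. ∎

### 4.4 Dual payments

Let $t(i)$ be the creation time of the node whose group contains $i$. It is positive, since $f>0$.

> **Algorithm 2 (the backward stage).** Process the opening nodes $v$ from newest to oldest. Skip $v$ if $T_v$ is already assigned. Otherwise let $I$ be the set of unassigned clients attached with base $v$.
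>
> 1. While $\alpha(I)\ge2f$, remove from $I$ an inclusion-minimal subset of price at least $2f$, and output it as a *batch*.
> 2. Put $L=d(c_v,S_v\cup I)$. Output the *main cluster* $I\cup\{i\in S_v:t(i)>L/6\}$.

**Lemma 11.** *Algorithm 2 outputs a partition of $D$ that is $K$-priced at $f$, for an absolute constant $K$.*

*Proof.* Fix a node $v$ that is not skipped, and write $m=m_v$ and $c=c_v$. We have $mt_v\ge\alpha(S_v)\ge f$. A client $i$ attached with base $v$ has $t(i)=2\alpha_i$. So it satisfies

$$\alpha_i\ge t_v/2\ge f/(2m),\qquad m\,d(i,c)\le2\alpha_i.\tag{9}$$

In Step 2 we have $\alpha(I)<2f$, and hence $|I|\le4m$. By Lemma 9(3) and (9), $mL\le\alpha(S_v)+2\alpha(I)\le5mt_v$. Thus $t_v>L/6$, and the main cluster contains $T_v$.

**The output is a partition.** Let $u$ be a node older than $v$. Suppose a cluster output for $v$ contains some $i\in B_u$. Then $i\in S_v$. Closedness gives $T_u\subseteq S_v$, and $t_u\ge t(i)$, so the cluster contains all of $T_u$.

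Consequently, when an opening node $u$ is reached, either all of $T_u$ is assigned or none of $B_u$ is. So the clusters are disjoint, and they cover the groups of all opening nodes.

If $u$ is not skipped, all clients attached with base $u$ get assigned. If $u$ is skipped because a later node $v$ took $T_u$, then those clients were attached before $v$ was created. Their nodes are ancestors of $u$, so $v$ took them as well.

**Common bounds.** For a batch, put $L=6f/m$. We claim that every cluster $A$ output for $v$ satisfies

$$|A|\le6m,\qquad d(c,A)\le L,\qquad\alpha(A)\ge f+mL/6,\tag{10}$$

and that each $i\in A$ has $m\,d(i,c)\le2\alpha_i$ and $L\le12\alpha_i$.

A batch has $2f\le\alpha(A)\le3f$, so these bounds follow from (9). For a main cluster, Lemma 9(3) and (9) give $\alpha(S_v\cup I)\ge f+mL/2$. Trimming removes at most $m$ clients, each of price at most $L/6$. Every remaining client has $\alpha_i\ge t(i)/2>L/12$. This proves the claim.

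**Conditions (P1)–(P3).** Condition (P1) is Lemma 10. By (2) and (10), $\mathsf{cost}(A)\le12mL\le72(\alpha(A)-f)$, which gives (P2). For $i\in A$ we have $d(i,A)\le6m\,d(i,c)+L\le24\alpha_i$, which gives (P3).

**Condition (P4).** For any client $j$, Lemma 10 with (2) and (10) gives

$$mL/6\le\Gamma_1\mathsf{cost}(A)\le2\Gamma_1|A|\,d(j,A).$$

Hence $L\le72\Gamma_1d(j,A)$. If $L>0$, taking $j=c$ shows that $m\le12\Gamma_1|A|$. This also holds if $L=0$, because then $A\supseteq S_v$. Since $|A|\,d(j,c)\le d(j,A)+L$, we conclude that

$$m\,d(j,c)+L\le1000\,\Gamma_1^2\,d(j,A).\tag{11}$$

Now let $j\notin A$. There are three cases.

- If $A$ is a main cluster and $j\notin S_v$, then Lemma 9(4) gives $\alpha_j\le60\Gamma\,(m\,d(j,c)+L)$.
- If $A$ is a main cluster and $j\in S_v$, then $j$ was trimmed, so $\alpha_j\le L/6$.
- If $A$ is a batch, then (9) gives $|A|t_v\le6f=mL$, so $t_v\le12\Gamma_1L$. Observation 7(c) and Lemma 9(2) give $\alpha_j\le m\,d(j,c)+2t_v$.

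In each case $\alpha_j\le24\Gamma_1(m\,d(j,c)+L)$. By (11), all four conditions hold with $K=24000\,\Gamma_1^3$. ∎

*Proof of Theorem 3.* Take $K$ from Lemma 11, and $\epsilon,K'$ from Lemma 6. Run Algorithms 1 and 2 with price $\epsilon f$. Dividing the inequality of Lemma 6 by $\epsilon$ gives (3) with $\gamma_0=K'/\epsilon$. ∎

## 5 Bipoint Rounding

In this section we prove Theorem 4. Put $t=k_2-k_1$ and $\Lambda=\mathsf{dist}(\mathcal R_1,\mathcal R_2)$.

### 5.1 The label forest

Regard the clusters of $\mathcal R_1$ as *1-vertices* and those of $\mathcal R_2$ as *2-vertices*. A cluster that occurs in both gives two vertices. A *cell* is a nonempty intersection of a 1-vertex with a 2-vertex.

Order the vertices by size, breaking ties arbitrarily. Each client lies in two vertices, an *upper* one and a *lower* one. Let $U_u$ be the set of clients whose upper vertex is $u$.

For every $u$ with $U_u\ne\emptyset$, we choose a *label* $\ell(u)$ that is the lower vertex of some client of $U_u$. The edges $\{u,\ell(u)\}$ form a forest $F$, since each vertex has at most one lower neighbor. Every edge joins a 1-vertex to a 2-vertex.

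Put $W_v=v\cup\bigcup_{\ell(u)=v}U_u$. An ordered pair of clients is a *candidate* if they lie in different cells and in a common set $W_v$.

**Lemma 12.** *Labels for which the candidate pairs have total length at most $9\Lambda$ can be found in deterministic polynomial time.*

*Proof.* Replace $d(i,j)$ by $0$ when $i$ and $j$ share a cell, and by the average distance between their cells otherwise. The new distances satisfy the triangle inequality, and the total length between two different cells is unchanged. In this proof, $d$ and $\mathsf{cost}$ refer to the new distances. Then $\sum_v\mathsf{cost}(v)=\Lambda$, and it suffices to bound $\sum_v\mathsf{cost}(W_v)$. The calculation is that of [ACG+26, Lemmas 52 and 53].

Choose each $\ell(u)$ independently, through a uniform client of $U_u$. Fix $v$. For each labeled $u$ above $v$ in the order, put

$$Z_u=U_u\cap v,\qquad p_u=\frac{|Z_u|}{|U_u|}=\Pr[\ell(u)=v],\qquad e_u=\frac{d(Z_u,U_u)}{|U_u|}.$$

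Routing through uniform clients of $Z_u$ and $Z_{u'}$ gives

$$p_u\,d(v,U_u)\le d(v,Z_u)+|v|e_u,$$

$$p_up_{u'}\,d(U_u,U_{u'})\le d(Z_u,Z_{u'})+|Z_{u'}|e_u+|Z_u|e_{u'}.$$

The sets $Z_u$ are disjoint subsets of $v$. Therefore

$$\mathbb E\,\mathsf{cost}(W_v)\le4\,\mathsf{cost}(v)+\sum_u\big(4|v|e_u+p_u\,\mathsf{cost}(U_u)\big).$$

Now sum over $v$. Since $|v|\le|u|$, the terms of a fixed $u$ add up to at most $5\frac{|u|}{|U_u|}\mathsf{cost}(U_u)$. This is at most $5\,\mathsf{cost}(u)$, because (2) gives $2d(j,U_u)\ge\mathsf{cost}(U_u)/|U_u|$ for each $j\in u\setminus U_u$.

So the total expectation is at most $9\Lambda$. Each term depends on at most two labels, so the method of conditional expectations applies. ∎

Fix such labels. A vertex cover of $F$, whose vertices we call *open*, defines a clustering as follows. A client goes to its 2-vertex if that is open, and otherwise to its 1-vertex if that is open. If both are closed, it goes to the label of its upper vertex, which must then be open. Cells stay whole, and the cluster at $v$ is contained in $W_v$.

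Fix a *base* $\mathcal R_i$. A client is *moved* if it does not go to its $i$-vertex. Every pair on which the new clustering disagrees with the base is a candidate and contains a moved client. This gives the following bound.

**Observation 13.** *If a random vertex cover moves each client with probability at most $q$, then its clustering has expected distance at most $18q\Lambda$ from the base.*

The *surplus* of a vertex set is its number of 2-vertices minus its number of 1-vertices. The whole forest has surplus $t$.

### 5.2 Closing clusters of the larger solution

**Lemma 14.** *There are at least $t/2$ disjoint sets $Z$ of 2-vertices, each with fewer than $|Z|$ neighbors in $F$. They can be found in polynomial time.*

*Proof.* We use induction on the size of the forest. The claim is trivial for $t\le0$. Root each tree.

Suppose the subtree of some 1-vertex has positive surplus, and take a deepest such vertex $v$. Every child subtree of $v$ has surplus at most $1$, so at least two of them have surplus exactly $1$. Let $Z$ consist of the 2-vertices of these two subtrees. It has at most $|Z|-1$ neighbors, including $v$. Delete the two subtrees. The surplus drops by $2$, and no remaining 2-vertex loses a neighbor, so the induction hypothesis applies.

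If there is no such vertex, then every tree has surplus at most $1$. At least $t$ trees have surplus exactly $1$, and each of them supplies a set. ∎

Suppose $a<1/8$, and take $\mathcal R_2$ as the base. Choose $k_2-k=at$ of these sets uniformly at random. Open their neighbors and all 2-vertices outside them. This is a vertex cover of size at most $k$. Call its clustering $\mathcal Q_0$.

Each client is moved with probability at most $2a$. Hence:

- $\mathbb E\,\mathsf{dist}(\mathcal Q_0,\mathcal R_2)\le36a\Lambda$;
- every pair separated by $\mathcal R_2$ is separated by $\mathcal Q_0$ with probability at least $1-4a\ge1/2$.

### 5.3 Opening clusters of the larger solution

Now suppose $a\ge1/8$, and take $\mathcal R_1$ as the base. Let $H$ be an inclusion-minimal set of 1-vertices such that every component of $F-H$ has surplus at most $1$. The set of all 1-vertices has this property, so $H$ exists.

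Call a component *positive* if its surplus is $1$. Let $\pi$ be the number of positive components, and let $-\nu\le0$ be the total surplus of the others.

**Lemma 15.** $t+\nu\le\pi\le2(t+\nu)$.

*Proof.* Adding the surpluses gives $\pi-\nu=t+|H|$. By minimality, restoring any one vertex of $H$ creates a component of surplus at least $2$. So each vertex of $H$ is adjacent to at least three positive components. These adjacencies form a forest on $\pi+|H|$ vertices. Thus $3|H|\le\pi+|H|$, which gives $|H|\le\pi/2$. Both inequalities follow. ∎

Select components at random:

- with probability $b$, select all nonpositive components and $\nu$ uniformly random positive ones;
- with probability $a$, select $k-k_1=bt$ uniformly random positive ones.

Open the 2-vertices inside the selected components and the 1-vertices outside them. All neighbors of a closed 1-vertex lie in its own component, so this is a vertex cover. Its size is $k_1$ plus the selected surplus, which is at most $k$. Call its clustering $\mathcal Q_0$.

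A nonpositive component is selected with probability $b$. A positive one is selected with probability $b(\nu+at)/\pi$, which lies in $[b/16,b]$ by Lemma 15. So each client is moved with probability at most $2b$.

Consider clients $i,j$ in the same 1-vertex $A$ and in different 2-vertices. At least one of these 2-vertices is not the label of $A$. Say it is $O$, and it contains $i$. When $O$ is open, $i$ goes to $O$ and $j$ does not. Hence:

- $\mathbb E\,\mathsf{dist}(\mathcal Q_0,\mathcal R_1)\le36b\Lambda$;
- every pair separated by $\mathcal R_2$ but not by $\mathcal R_1$ is separated by $\mathcal Q_0$ with probability at least $b/16$.

### 5.4 Putting things together

Fix $\mathcal P$ and write $\Delta=\Delta(\mathcal P)$. We use $\Lambda\le\mathsf{dist}(\mathcal R_1,\mathcal P)+\mathsf{dist}(\mathcal R_2,\mathcal P)$. If $a\ge1/8$, then $b\le7a$, so

$$\mathsf{dist}(\mathcal R_1,\mathcal P)+36b\Lambda\le8\Delta+252\Delta=260\Delta.\tag{12}$$

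If $a<1/8$, then

$$\mathsf{dist}(\mathcal R_2,\mathcal P)+36a\Lambda\le2\Delta+36\Delta.\tag{13}$$

*Proof of Theorem 4(2).* Let $\mathcal Q=\mathcal R_1$ with probability $a/2$, and $\mathcal Q=\mathcal Q_0$ otherwise. By (12) and (13), $\mathbb E\,\mathsf{dist}(\mathcal Q,\mathcal P)\le261\Delta$.

A pair separated only by $\mathcal R_1$ is separated by $\mathcal Q$ with probability at least $a/2$. For a pair separated only by $\mathcal R_2$, the probability is at least $b/32$. For a pair separated by both, it is at least $1/16$ if $a\ge1/8$, and at least $1/4$ otherwise. Summing over the pairs that are together in $\mathcal P$ proves the lower bound. ∎

*Proof of Theorem 4(1).* Suppose $a\ge1/8$. Reserve one cell in each cluster of $\mathcal R_1$. At least $t$ cells remain. Making such a cell $X\subseteq A$ a cluster of its own separates pairs of total length $2d(X,A\setminus X)$. These amounts add up to at most $2\Lambda$. Detaching the $bt$ cheapest cells gives a $k$-clustering within distance $2b\Lambda$ of $\mathcal R_1$. Now apply (12).

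Suppose $a<1/8$. Charge each set $Z$ of Lemma 14 for the candidate pairs that contain a client of a vertex in $Z$. The charges add up to at most $18\Lambda$. Using the $at$ cheapest sets in Section 5.2 gives a clustering with at most $k$ parts within distance $36a\Lambda$ of $\mathcal R_2$.

Split its parts along clusters of $\mathcal R_2$ until there are exactly $k$. This is possible because $k_2>k$, and it does not increase the distance to $\mathcal R_2$. Now apply (13). ∎

## A Omitted Proofs

### A.1 Proof of Theorem 1

Assume $k<n$, since otherwise there is only one $k$-clustering. Put $\gamma=10^5(1+\gamma_0)$. Let $d_{\min}$ be the least positive distance, and put $\delta=d_{\min}/1000$.

The one-cluster solution satisfies (3) at $f_1=\mathsf{cost}(D)$. The all-singletons solution satisfies it at $f_2=0$. Starting from these, bisect the interval of prices using Theorem 3. After polynomially many steps we have clusterings $\mathcal R_1,\mathcal R_2$ with $k_1\le k<k_2$ parts. They satisfy (3) at prices $f_1>f_2$ with $n(f_1-f_2)\le\delta$. Output the clustering $\mathcal R$ of Theorem 4(1).

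Fix a $k$-clustering $\mathcal P$. Write $\eta=\mathsf{reg}_\gamma(\mathcal P)\ge0$, $\ \Delta=\Delta(\mathcal P)$, and

$$G=a\,w(\mathcal P\setminus\mathcal R_1)+b\,w(\mathcal P\setminus\mathcal R_2).$$

Apply (3) to both clusterings with competitor $\mathcal P$, and average with weights $a$ and $b$. The price terms leave $ab(k_2-k_1)(f_1-f_2)\le\delta$. Hence

$$\Delta\le(1+\gamma_0)G+\delta.$$

Next, substitute the random clustering of Theorem 4(2) into (1) and take expectations. This gives

$$\gamma G/32\le\eta+261\Delta.$$

Together, these yield $\Delta\le32\cdot10^{-5}(\eta+261\Delta)+\delta$. Therefore

$$\mathsf{dist}(\mathcal R,\mathcal P)\le260\Delta\le\eta/10+300\delta.$$

If $\mathcal R=\mathcal P$, there is nothing to prove. Otherwise $\mathsf{dist}(\mathcal R,\mathcal P)\ge2d_{\min}$, so the term $300\delta$ is at most half of the left side. Hence $\mathsf{dist}(\mathcal R,\mathcal P)\le\eta$. ∎

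### A.2 Proof of Corollary 2

Theorem 1 gives $\mathsf{cost}(\mathcal R)\le\mathsf{cost}(\mathcal P)+\mathsf{reg}_\gamma(\mathcal P)$ for every $k$-clustering $\mathcal P$. Also, $\mathsf{opt}\le\mathsf{opt}_{d'}\le\gamma\,\mathsf{opt}$ for every $\gamma$-perturbation $d'$.

1. We have $\mathsf{reg}_\gamma(\mathsf{OPT})\le(\gamma-1)\,\mathsf{opt}$.
2. The assumed clustering has cost at most $(1+\varepsilon)\,\mathsf{opt}$ and regret at most $\varepsilon\gamma\,\mathsf{opt}$.
3. If $\mathcal Q$ is optimal for $d'$, then $\mathsf{cost}_{d'}(\mathcal P)-\mathsf{opt}_{d'}\le\gamma\,\mathsf{dist}(\mathcal P,\mathcal Q)$. So $\mathsf{reg}_\gamma(\mathcal P)\le\gamma\varepsilon$.
4. By (1), $\mathsf{reg}_{\gamma'}(\mathcal P)\ge(\gamma'/\gamma)\,\mathsf{reg}_\gamma(\mathcal P)$. Hence

$$\mathsf{reg}_{\gamma'}(\mathcal R)\le\mathsf{reg}_{\gamma'}(\mathcal P)+\gamma'\,\mathsf{dist}(\mathcal R,\mathcal P)\le(1+\gamma)\,\mathsf{reg}_{\gamma'}(\mathcal P).\qquad∎$$
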